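# A Randomized $O(n^{1/3+\varepsilon}\log 2D)$-Approximation for Minimum IIS Arc Covers in Integral Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum IIS arc cover of an infeasible network flow system is a smallest set of flow bounds whose removal makes the system feasible. Joormann and Pfetsch showed that on $n$ nodes it can be approximated within $cn$ for every constant $c>0$, but not within $c\ln n$ for $c<1$ unless P = NP. We narrow this gap from both sides. For integral data and fixed $\varepsilon>0$, we give a randomized polynomial time algorithm with expected approximation factor $O(n^{1/3+\varepsilon}\log 2D)$, where $D$ is the largest violation of a Gale–Hoffman inequality. For polynomially bounded data, the factor is $O(n^{1/3+\varepsilon})$, however dense the graph is. We also show that, even for assignment problems, no factor $2^{\log^{1-\varepsilon}n}$ is possible unless NP has quasi-polynomial time algorithms.

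## 1 Introduction

An infeasible linear system can be repaired by dropping one constraint from each of its irreducible infeasible subsystems (IISs), and one would like to drop as few as possible. We study this task for the flow system

$$x(\delta^+(v))-x(\delta^-(v))=b(v)\quad\forall v\in V,\qquad \ell\le x\le u. \tag{1}$$

Here $G=(V,A)$ is a simple, weakly connected digraph with $n$ nodes and $m$ arcs. The sets $\delta^+(S)$ and $\delta^-(S)$ contain the arcs leaving and entering $S$, and $\delta(S)$ is their union. We assume throughout that $b,\ell,u$ are finite and integral, that $b(V)=0$, and that $\ell\le u$.

An *IIS arc cover* (IAC) is a set of bounds whose removal makes (1) feasible. MIAC is the problem of finding a smallest one, whose size we denote by $\mathrm{opt}$. We measure infeasibility by

$$\mathrm{viol}(S):=b(S)-u(\delta^+(S))+\ell(\delta^-(S)),\qquad D:=\max_{S\subseteq V}\mathrm{viol}(S).$$

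Joormann and Pfetsch [12] approximate MIAC within $c(n-1)$ for every constant $c>0$. They also prove logarithmic hardness, even for assignment problems, and leave the gap open. Our main result lowers the exponent of $n$ from $1$ to $1/3+\varepsilon$, at the price of a factor logarithmic in the data.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial time algorithm that, given an infeasible system (1) with integral data, always returns an IAC. Its expected size is*
$$O(n^{1/3+\varepsilon}\log 2D)\cdot\mathrm{opt}.$$

The factor does not depend on $m$. It is $O(n^{1/3+\varepsilon})$ if the data have $n^{o(1)}$ bits, and sublinear if they have at most $n^{c}$ bits for a constant $c<2/3$. For arbitrarily long numbers, it does not improve on [12].

A polylogarithmic factor is unlikely even for *assignment problems*. These are bipartite instances in which all arcs lead from nodes with $b=1$ to nodes with $b=-1$ and have bounds $[0,1]$.

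**Theorem 2.** *For every fixed $0<\varepsilon<1$, MIAC on assignment problems is not approximable within $2^{\log^{1-\varepsilon}n}$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

We prove Theorem 2 in Sect. 2. In Sect. 3, we cut an optimal flow into pieces at nodes of small throughput. We show that the remaining stretches can carry large amounts of flow once a constant number of further bounds is dropped from each. This step is specific to MIAC, and it makes the factor depend on nodes rather than arcs. In Sect. 4, we describe such pieces by a linear program (LP), round it, and prove Theorem 1.

### 1.1 Literature Overview

For general linear systems with $m$ variables, Amaldi and Kann [1] obtain the factor $m+1$. The factor for MIAC in [12] comes from a spanning tree. We know of no published factor $n^{1-\Omega(1)}$ for MIAC, even for polynomially bounded data.

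MIAC is a special case of directed fixed cost flow, also called single-pair capacitated network design. For that problem, Krumke et al. [13] obtain a factor equal to the required flow value. Carr et al. [3] obtain a factor one larger than the maximum size of a bond. Hajiaghayi et al. [11] give polylogarithmic factors in special cases. Label Cover hardness is due to Even et al. [8] and Chakrabarty et al. [4], and Theorem 2 transfers it by a gadget construction. The exponent $1/3$ also occurs in the algorithm of Charikar et al. [6] for the minimization version of Label Cover.

Our proof borrows several ideas:

- Trading a factor $n^\varepsilon$ for constant recursion depth is familiar from directed Steiner trees [5].
- Rounding nested conditional LP solutions from the top down follows Garg et al. [9] and Grandoni et al. [10].
- Cohen et al. [7] use expander decompositions [14] to control the degree imbalance caused by sampling a digraph. Lemma 11 is a variant of this idea.

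### 1.2 Preliminary Observations

To *open* an arc means to remove both of its bounds. Call $F\subseteq A$ *feasible* if opening its arcs makes (1) feasible. A feasible $F$ yields an IAC of size at most $|F|$: compute a flow and take the bounds it violates. A smallest feasible set has $\mathrm{opt}$ arcs [12, Lemma 41], and every spanning tree is feasible. Define

$$\mathrm{def}(F):=\max\{\mathrm{viol}(S)\mid S\subseteq V,\ \delta(S)\cap F=\emptyset\}\ge0 .$$

By the Gale–Hoffman theorem (see [12, Theorem 1]), $F$ is feasible if and only if $\mathrm{def}(F)=0$.

Let $F_0\subseteq A$ with $\Delta:=\mathrm{def}(F_0)>0$. For $x\in\mathbb R^A$, let $e(v):=b(v)-x(\delta^+(v))+x(\delta^-(v))$. One maximum flow computation gives an $x$ that obeys the bounds outside $F_0$ and for which the positive entries of $e$ sum to $\Delta$.

The *residual network* $N$ has node set $W:=V\cup\{s,t\}$ and the following arcs:

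- for $a=(v,w)\notin F_0$, arcs $(v,w)$ and $(w,v)$ of capacities $u_a-x_a$ and $x_a-\ell_a$;
- for $a\in F_0$, both of these arcs with capacity $\Delta$;
- an arc $(s,v)$ of capacity $e(v)$ if $e(v)>0$, and an arc $(v,t)$ of capacity $-e(v)$ if $e(v)<0$.

We delete arcs of capacity zero, divide all capacities by $\Delta$, and denote the resulting capacities by $c$. The *link* of $a\in A$ is a pair of opposite uncapacitated arcs between its ends. The network $N[F]$ arises from $N$ by adding the links of $F$.

**Lemma 3.** *The maximum $s$-$t$ flow in $N[F]$ has value $1-\mathrm{def}(F_0\cup F)/\Delta$.*

*Proof.* Let $S\subseteq V$. If $\delta(S)$ meets $F_0\cup F$, the cut $S\cup\{s\}$ has capacity at least $1$. Otherwise, its capacity before scaling is
$$\Delta-e(S)+(u-x)(\delta^+(S))+(x-\ell)(\delta^-(S))=\Delta-\mathrm{viol}(S).$$
Since $\mathrm{viol}(\emptyset)=0$, the claim follows from the max-flow min-cut theorem. ∎

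## 2 Hardness for Assignment Problems

In directed fixed cost flow, we are given a digraph with capacities $c_a$ and costs $w_a\ge0$, two nodes $s,t$, and a number $R$. The task is to find a cheapest arc set that supports an $s$-$t$ flow of value $R$.

For every $0<\varepsilon<1$, this problem is not approximable within $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ [4, Theorem 1.4]. All numbers in the hard instances are polynomially bounded integers [4, Sect. 3.2].

*Proof of Theorem 2.* Take such an instance. We may assume that it is feasible, that its optimum is positive, and that every arc lies on an $s$-$t$ walk. Let $\Lambda:=1+2\sum_a w_a$. We construct an assignment problem, in which we call nodes with $b=1$ *left* and nodes with $b=-1$ *right*.

A *wire* from $y$ to $z$ is a path with $\Lambda$ or $\Lambda+1$ arcs, whose inner nodes are new and whose nodes alternate between the sides. The equations at the inner nodes force a *throughput* $\xi$: arcs pointing towards $z$ carry $\xi$, and the others carry $1-\xi$. If $\xi\notin[0,1]$, every arc of the wire violates a bound.

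At a node incident only with wires, the equation of (1) has the following meaning:

- A left node with exactly one incoming wire conserves throughput. So does a right node with exactly one outgoing wire.
- A left node without incoming wires is a unit source. A right node without outgoing wires is a unit sink.

For each arc $a$ of the given digraph, create $c_a$ right nodes, its *entries*, and $c_a$ left nodes, its *exits*. If $w_a=0$, join the entries to the exits by a perfect matching of wires.

If $w_a>0$, create a *gate*. This is a path with $2w_a-1$ arcs that starts at a right node and ends at a left node, with a pendant leaf of the opposite side attached to each of its nodes. Add wires from all entries of $a$ to the first node of the gate, and from its last node to all exits of $a$. Pendant arcs always carry $1$. Hence, if the total throughput entering the gate is $g$, its arcs carry $-g,g,\dots,-g$, and throughput $g$ leaves it.

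Whenever $a$ ends where $a'$ starts, add wires from all exits of $a$ to all entries of $a'$. Finally, add $R$ left nodes with wires to all entries of arcs leaving $s$, and $R$ right nodes with wires from all exits of arcs entering $t$. The construction has polynomial size.

A solution of cost $C$ supports an integral flow of value $R$. Routing this flow through the wires violates at most $2w_a-1$ bounds in the gate of each used arc $a$, and no other bounds. Thus $\mathrm{opt}\le 2C$.

Conversely, consider an IAC of size less than $\Lambda$ and a corresponding flow. All throughputs lie in $[0,1]$, so they define an $s$-$t$ flow of value $R$ within the capacities. If this flow uses $a$, the IAC contains $w_a$ lower bounds from the gate of $a$. The used arcs therefore cost at most the size of the IAC. For a larger IAC, the set of all arcs has this property.

An $\alpha$-approximation for MIAC hence gives a $2\alpha$-approximation for fixed cost flow. The factor $2$ and the polynomial growth in size are absorbed by applying the cited result with $\varepsilon/2$. ∎

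## 3 Characteristics of Optimal Flows

Fix $0<\varepsilon\le1/2$. We may assume that $n$ exceeds a constant depending on $\varepsilon$, since otherwise a spanning tree proves Theorem 1. Hidden constants may depend on $\varepsilon$. Let

$$B:=\lceil n^{\varepsilon/2}\rceil,\quad L:=\lceil2/\varepsilon\rceil+1,\quad \rho:=\lceil(nB^2)^{1/3}\rceil,\quad \tau:=\rho^{-2},\quad M:=3n^2 .$$

Then $B\le\rho\le n$ and $1+\log_Bn\le L$.

Fix a residual network $N$. Let $F^*$ be a smallest set for which $N[F^*]$ admits an $s$-$t$ flow of value $1$, and let $k:=|F^*|$. By Lemma 3, $1\le k\le\mathrm{opt}$. Choose an acyclic such flow $f$ and a topological order $\prec$ of its support. The support has at most $M$ arcs. The ends of the arcs of $F^*$ are the *terminals*. They form a set $T_0$ with $|T_0|\le\min\{2k,n\}$.

### 3.1 Thick Flows

A unit flow $\varphi$ between two terminals on arcs of $N-\{s,t\}$ is *thick* if $\tau\varphi_a\le c_a$ for all but at most $L$ arcs. Thick flows exist wherever the *nodes* have enough capacity, even if every single arc has very little.

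**Lemma 4.** *Let $R$ be a nonempty set of arcs of $N-\{s,t\}$ in the support of $f$. Suppose that every nonterminal $z$ incident with $R$ has an entering arc in $R$ and satisfies $c(\delta^+(z)\cap R)\ge B\tau$. Then $R$ supports a thick flow between two distinct terminals.*

*Proof.* Let $R'$ consist of the arcs of $R$ whose tail is a nonterminal. Consider the random walk that leaves each nonterminal along an arc of $R'$, chosen proportionally to capacity, and stops at terminals. Each arc $a$ has transition probability at most $c_a/(B\tau)$. Let $P(y,z)$ be the probability that the walk started at $y$ visits $z$.

We claim that if $P(y,z)>0$, then $R'$ supports a unit $y$-$z$ flow $\varphi$ with $\tau\varphi_a>c_a$ on at most $\log_B(1/P(y,z))$ arcs. We use induction on the distance of $y$ and $z$ in $\prec$. The claim is clear if $y=z$, or if $R'$ admits a $y$-$z$ flow of value $\tau$ within the capacities.

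Otherwise, some $C\subseteq R'$ with $c(C)<\tau$ meets every $y$-$z$ path in $R'$, and

$$P(y,z)\le\sum_{a=(y',z')\in C}P(y,y')\,\frac{c_a}{B\tau}\,P(z',z).$$

Hence some $(y',z')\in C$ satisfies $P(y,y')P(z',z)\ge B\,P(y,z)$. In particular, $y\preceq y'\prec z'\preceq z$. Join the inductively given $y$-$y'$ and $z'$-$z$ flows by this arc. The three parts have disjoint supports, so the number of exceptional arcs is at most
$$1+\log_B\frac1{P(y,y')P(z',z)}\le\log_B\frac1{P(y,z)}.$$
This proves the claim.

The first node $v$ incident with $R$ has no entering arc in $R$, so it is a terminal. Take $(v,y)\in R$. The walk from $y$ ends at a terminal, so $P(y,w)\ge1/n$ for some terminal $w$. Prefixing the flow from the claim with $(v,y)$ gives at most $1+\log_Bn\le L$ exceptional arcs. ∎

### 3.2 Decomposition into Pieces

Let $h_z:=B\tau/\rho$ for $z\in V$, and let $h_s:=h_t:=1/\rho$. The choice of $\rho$ ensures that

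$$h(W)=nB/\rho^3+2/\rho\le3/B\le1. \tag{2}$$

The network $N^+$ arises from $N$ by adding two nodes $p,q$ and *transfer arcs*: $(p,z)$ for $z\in V\cup\{s\}$ and $(z,q)$ for $z\in V\cup\{t\}$. Each transfer arc has capacity $h_z$. The arcs of $N$ are called *ordinary*. We put $p$ first and $q$ last in $\prec$.

The *load* of a flow in $N^+[F]$ is its restriction to ordinary and transfer arcs. Flows need not obey the capacities unless we say so. A nonnegative vector $\Phi$ on the arcs of $N^+$ is *admissible* if

- $\Phi_a\le c_a$ on ordinary arcs and $\Phi_a\le\rho c_a$ on transfer arcs;
- $\Phi_{(p,z)}=\Phi_{(z,q)}$ for all $z\in V$;
- $\Phi_{(p,s)}=\Phi_{(t,q)}\ge1/2$.

By (2), an admissible $\Phi$ satisfies $\Phi(\delta^+(p))\le\rho$.

A *step* is a unit flow in $N^+[F^*]$ that uses only arcs pointing forward in $\prec$ and is of one of two kinds:

- An *inner* step joins two terminals. It is a single arc of a link or a thick flow.
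- An *outer* step is a path without links from $p$ to a terminal, from a terminal to $q$, or from $p$ to $q$.

A *piece* is a sequence of steps leading from $p$ to $q$. Its *terminals* are the nodes at which consecutive steps meet, and its load is the sum of the loads of its steps.

**Lemma 5.** *There are at most $M(n+2)$ pieces, with weights at least $1/(2M)$, whose weighted loads sum to an admissible vector $\Phi$. They can be arranged into sequences, called routes, with the following properties:*

*a. All pieces of a route have the same weight, called the weight of the route.*

*b. The route weights sum to at most $1$.*

*c. The terminals along each route increase in $\prec$.*

*Proof.* Let $f'$ be the restriction of $f$ to ordinary arcs. It is conserved outside $T_0\cup\{s,t\}$. While $f'\ne0$, choose a unit flow on its support by the first applicable rule:

1. If $f'$ uses an arc at $s$ or $t$, extend this arc to a path with both ends in $T_0\cup\{s,t\}$.
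2. If a nonterminal $z$ has $0<f'(\delta^+(z))<B\tau$, take a path through $z$ between two terminals, and *mark* it at $z$.
3. Otherwise, Lemma 4 applies to the support of $f'$. Take a thick flow.

Subtract the largest multiple of this unit flow that keeps $f'\ge0$. Each iteration removes an arc from the support. Together with the used arcs of links, we obtain at most $M$ weighted unit flows that sum to $f$. The paths marked at $z$ have total weight less than $B\tau=\rho h_z$.

Regard each unit flow as a single arc between its ends. These arcs carry an acyclic $s$-$t$ flow of value $1$, which we decompose into at most $M$ paths. Discard the paths of weight less than $1/(2M)$. The remaining ones have total weight at least $1/2$ and become the routes.

Add $(p,s)$ at the start and $(t,q)$ at the end of each route. Cut it at each marked node $z$, ending one part with $(z,q)$ and starting the next with $(p,z)$. This gives at most $n+2$ pieces per route, and all stated properties follow. ∎

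## 4 The Approximation Algorithm

### 4.1 A Linear Program

The *batch sizes* are $1,\frac12,\frac14,\dots$, down to the first one that is at most $1/(2M\rho)$. There are $J=O(\log n)$ of them, and the smallest is at most $\tau$.

A *request* is a triple $(v,w,\beta)$, where $v\in V\cup\{p\}$ and $w\in V\cup\{q\}$ are distinct and $\beta$ is a batch size. A *chain* from $v$ to $w$ is a sequence $v=v_0,\dots,v_j=w$ with $1\le j\le n+1$, inner nodes in $V$, and distinct consecutive nodes. Consecutive pairs are its *hops*.

For each request, we define polytopes of pairs $(\gamma,\varphi)$ consisting of a cost and a load. Let $K_0(v,w,\beta)$ be the convex hull of all pairs $(|Z|,\varphi)$ such that

- $Z\subseteq A$ and $|Z|\le L$;
- $\varphi\le c$ is the load of a $v$-$w$ flow of value $\beta$ in $N^+[Z]$ that sends at most $\beta$ over each arc of a link.

For $i\ge1$ and a batch size $\beta'\le\beta$, let

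$$K_i(v,w,\beta,\beta'):=\Big\{(\gamma,\varphi)\in\frac{\beta}{\beta'}\operatorname{conv}\bigcup_{\text{chains}}\ \sum_{\text{hops }(y,z)}K_{i-1}(y,z,\beta')\ \Big|\ \varphi\le c\Big\},$$

$$K_i(v,w,\beta):=\operatorname{conv}\bigcup_{\beta'\le\beta}K_i(v,w,\beta,\beta').$$

The chains lead from $v$ to $w$, and the sum is a Minkowski sum. In words, a batch is split into smaller batches, each of which travels along a chain. The expected load must obey the capacities at every level. Chains with one hop show that $K_{i-1}(v,w,\beta)\subseteq K_i(v,w,\beta)$.

We consider the following program, where $\beta$ ranges over the batch sizes:

$$\min\Big\{\sum_\beta\gamma_\beta\ \Big|\ \lambda_\beta\ge0,\ \ (\gamma_\beta,\varphi_\beta)\in\lambda_\beta K_L(p,q,\beta),\ \ \sum_\beta\varphi_\beta\text{ admissible}\Big\}. \tag{3}$$

**Lemma 6.** *Program (3) can be written as an LP of polynomial size. Each solution of this LP provides convex combinations as in the definitions above, at all levels. Moreover, $\sum_\beta\lambda_\beta$ is polynomially bounded in $n$.*

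*Proof.* Given a bounded extended formulation of a polytope $K$, we express membership in $\lambda K$ linearly by multiplying the right-hand sides by $\lambda\ge0$. The convex hull of a union is then described by one such copy per polytope, with multipliers summing to $1$ (Balas [2]). This handles $K_0$, which involves $O(m^L)$ sets $Z$, and the union over $\beta'$.

Chains are the paths of a layered acyclic digraph with $O(n^3)$ arcs. To describe the union over chains, take a unit flow in this digraph. To each arc $(y,z)$ with flow value $\lambda$, attach a point of $\lambda K_{i-1}(y,z,\beta')$, and add up these points. A path decomposition recovers the convex combination.

Each of the $L$ levels thus multiplies the size by a polynomial. Finally, $\sum_\beta\lambda_\beta\beta$ is the total load leaving $p$, which is at most $\rho$. ∎

### 4.2 Bounding the Optimal Value

**Proposition 7.** *Program (3) has a solution of value $O(B\rho k\log^{L+1}n)$.*

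We construct this solution from the pieces of Lemma 5.

**Segments.** Let $Q:=\lceil7B\ln n\rceil$. There are sets $T_0\supseteq T_1\supseteq\dots\supseteq T_d=\emptyset$ with $|T_i|\le|T_{i-1}|/B$ and the following property: among any $Q$ consecutive $T_{i-1}$-terminals of a piece, one lies in $T_i$.

To see this, color $T_{i-1}$ uniformly at random with $B$ colors. There are at most $n^5$ such sets of $Q$ consecutive terminals. The probability that one of them misses a color is at most $n^5Bn^{-7}<1$. Fix a coloring for which none does, and let $T_i$ be a smallest color class. We stop at the first empty set, so $1\le d\le1+\log_Bn\le L$.

Cutting each piece at its terminals in $T_i$ gives the *$i$-segments*, which inherit the weight of the piece. The $0$-segments are the steps, and the $d$-segments are the pieces. For $i\ge1$, an $i$-segment consists of at most $\min\{Q,n+1\}$ segments of level $i-1$, its *children*. A segment is *inner* if both of its ends are terminals, and *outer* otherwise.

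**Groups.** We partition the segments of each level into *groups*, from the bottom up. At level $0$, a group consists of all steps with the same ends. At level $i\ge1$, it consists of all segments that have the same ends and the same minimum rank among the groups of their children. We denote this minimum by $\beta_\Gamma$.

Here, if $\omega(\Gamma)$ is the total weight of a group $\Gamma$, its *rank* $r(\Gamma)$ is the largest batch size not exceeding

$$\max\{\tau,\omega(\Gamma)\}\ \text{ if }\Gamma\text{ is inner},\qquad \omega(\Gamma)/\rho\ \text{ if }\Gamma\text{ is outer}. \tag{4}$$

An inner group has weight at most $1$ by Lemma 5. An outer group has weight at most $\Phi(\delta^+(p))\le\rho$. Hence the bound in (4) lies between the smallest batch size and $1$, and $r(\Gamma)$ exceeds half of it.

At level $0$, let $\varphi(\Gamma)$ be the weighted average load of the steps in $\Gamma$, and let $\chi(\Gamma):=0$. At level $i\ge1$, let

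$$\varphi(\Gamma):=\operatorname{avg}\sum_{\Gamma'}\varphi(\Gamma'),\qquad \chi(\Gamma):=\frac{LQ^i}{\beta_\Gamma}+\operatorname{avg}\sum_{\Gamma'}\chi(\Gamma').$$

The weighted average runs over the segments of $\Gamma$, and $\Gamma'$ runs over the groups of the children of the segment. By induction,

$$\sum_{\Gamma\text{ at level }i}\omega(\Gamma)\varphi(\Gamma)=\Phi. \tag{5}$$

Also by induction, $\varphi(\Gamma)$ uses only arcs lying between the ends of $\Gamma$ in $\prec$. In particular, it vanishes on transfer arcs if $\Gamma$ is inner.

**Lemma 8.** *Let $\Gamma$ be a group at level $i$ with ends $v,w$, and let $\beta\le r(\Gamma)$ be a batch size. Then $K_i(v,w,\beta)$ contains a point $(\gamma,\varphi)$ with $\gamma\le LQ^i+\beta\chi(\Gamma)$ and $\varphi\le\beta\varphi(\Gamma)$. The last inequality is an equality on transfer arcs.*

*Proof.* Call the case *small* if $\Gamma$ is inner and $\beta\le\tau$. In all other cases, (4), (5), and the admissibility of $\Phi$ give $\beta\varphi(\Gamma)\le c$.

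Let $i=0$. If $\Gamma$ contains an arc of a link, take the point $(1,0)$. Otherwise, $\beta\varphi(\Gamma)$ is a $v$-$w$ flow of value $\beta$ without links, and we take $(0,\beta\varphi(\Gamma))$ unless the case is small. In the small case, all steps of $\Gamma$ are thick. Scale each step by $\beta$ and move the flow on its at most $L$ exceptional arcs to the corresponding links. This gives points of $K_0(v,w,\beta)$, and we take their weighted average.

Let $i\ge1$, and put $\beta':=\min\{\beta,\beta_\Gamma\}$. The children of each segment in $\Gamma$ form a chain, and the induction hypothesis applies to their groups with batch size $\beta'$. Sum the resulting points along each chain, average over $\Gamma$, and multiply by $\beta/\beta'$.

The resulting load satisfies the stated relation to $\beta\varphi(\Gamma)$. Since there are at most $Q$ children, the cost is at most

$$\frac{\beta}{\beta'}LQ^i+\beta\operatorname{avg}\sum_{\Gamma'}\chi(\Gamma')\le LQ^i+\beta\chi(\Gamma).$$

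It remains to check $\varphi\le c$ in the small case. There, all children are inner and their groups have rank at least $\beta$, so $\beta'=\beta$. The loads chosen for the children of one segment are each at most $c$. They have disjoint supports, because the children occupy consecutive intervals of $\prec$. Thus their sum is at most $c$, and so is the average of these sums. ∎

*Proof of Proposition 7.* Let $X_i$ be the sum of $\omega(\Gamma)/r(\Gamma)$ over the groups at level $i$. Number $T_i$ according to $\prec$. Call an inner group at level $i$ *long* if the numbers of its ends differ by more than $\rho$. We distinguish three types of groups:

- A route contains at most $|T_i|/\rho$ segments of long groups. These groups therefore have total weight at most $|T_i|/\rho$. Their ranks exceed $\tau/2$, so they contribute at most $2\rho|T_i|$ to $X_i$.
- There are at most $J\rho|T_i|$ other inner groups, and each contributes at most $2$.
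- There are at most $J(2|T_i|+1)$ outer groups, and each contributes at most $2\rho$.

Consequently,

$$X_i\le8J\rho\,(|T_i|+1). \tag{6}$$

For each group $\Gamma$ at level $d$, take the point from Lemma 8 for $\beta=r(\Gamma)$ and multiply it by $\omega(\Gamma)/r(\Gamma)$. By (5), the total load is at most $\Phi$, with equality on transfer arcs. Since $K_d\subseteq K_L$, collecting terms with equal $\beta$ gives a solution of (3).

For every segment of a group $\Gamma$, we have $1/\beta_\Gamma\le\sum_{\Gamma'}1/r(\Gamma')$. Hence the sum of $\omega(\Gamma)/\beta_\Gamma$ over level $i$ is at most $X_{i-1}$. Unfolding the definition of $\chi$ bounds the cost of the solution by

$$LQ^dX_d+\sum_{i=1}^dLQ^iX_{i-1}.$$

For $1\le i\le d$, we have $1\le|T_{i-1}|\le2k/B^{i-1}$. Together with $T_d=\emptyset$ and (6), this bounds each term by $O(J\rho kB\,(Q/B)^L)$. Both $J$ and $Q/B$ are $O(\log n)$. ∎

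### 4.3 Rounding

Let $\theta:=\lceil\ln^2n\rceil$ and $\kappa:=(3\theta)^L$. A probability is *negligible* if it is asymptotically smaller than every inverse polynomial in $n$. We use the following form of the Chernoff bound: a sum of independent variables in $[0,Y]$ with total mean at most $Y$ exceeds $\theta Y$ with negligible probability.

**Algorithm 1** MIAC: Sampling a Request

*Input:* A point of $K_i(v,w,\beta)$, with the convex combinations from Lemma 6.
*Output:* A set $F\subseteq A$.

1. If $i=0$, draw a pair $(|Z|,\varphi)$ from the convex combination and return $Z$.
2. Draw $\beta'$ together with its point $(\gamma',\varphi')\in K_i(v,w,\beta,\beta')$.
3. Repeat independently $\beta/\beta'$ times: draw a chain from the convex combination for $(\beta'/\beta)(\gamma',\varphi')$, and call the algorithm for the point of each hop.
4. Return the union of all sets obtained.

For $i\le L$, the total number of calls is polynomial in $n$.

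**Lemma 9.** *Let $i\le L$, and run Algorithm 1 on $(\gamma,\varphi)\in K_i(v,w,\beta)$. Then $\mathbb E|F|\le\gamma$. Moreover, each outcome determines a $v$-$w$ flow of value $\beta$ in $N^+[F]$ whose load $\psi$ has the following properties:*

*a. $\mathbb E\psi\le\varphi$, with equality on transfer arcs.*

*b. $\psi\le(3\theta)^ic$, except with negligible probability.*

*Proof.* The case $i=0$ is immediate, and the cost bound follows by linearity of expectation. Let $i\ge1$, and condition on the draw in Step 2.

Consider one sampled chain and the flows given inductively for its hops. The hops with both ends in $V$ form a contiguous subchain, and their loads vanish on transfer arcs. Let $\bar\psi$ be the componentwise maximum of these loads. Every cut separating the start of the subchain from its end also separates the start of one of its hops from the end of that hop. So the cut is crossed by a link of $F$ or has $\bar\psi$-capacity at least $\beta'$. We can therefore replace the flows of the subchain by a single flow of value $\beta'$ with load at most $\bar\psi$. If the ends of the subchain coincide, we use the zero flow.

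Now add the flows of the at most two hops at $p$ and $q$. The load of the chain is at most the sum of the loads of its hops, with equality on transfer arcs. Except with negligible probability, it is also at most $3(3\theta)^{i-1}c$.

Summing over the $\beta/\beta'$ chains and averaging over Step 2 proves a. For b, the chain loads are independent, and their expected sum is at most $\varphi'\le c$. On each arc $a$, truncate them at $Y=3(3\theta)^{i-1}c_a$, which changes them only with negligible probability. The Chernoff bound then gives the claim. ∎

**Algorithm 2** MIAC: Augmentation

*Input:* A residual network $N$.
*Output:* A set $F\subseteq A$.

1. Solve (3).
2. For each $\beta$ with $\lambda_\beta>0$, perform $\lceil\lambda_\beta\rceil$ independent *trials*. Each trial runs Algorithm 1 on $(\gamma_\beta,\varphi_\beta)/\lambda_\beta$ with probability $\lambda_\beta/\lceil\lambda_\beta\rceil$, and does nothing otherwise.
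3. Return the union of all sets obtained.

**Proposition 10.** *Algorithm 2 runs in polynomial time, and $\mathbb E|F|=O(B\rho k\log^{L+1}n)$. With probability at least $1/2$, the network $N[F]$ admits an $s$-$t$ flow of value $1/(5\theta\kappa)$ within its capacities.*

The first two claims follow from Lemma 6, Proposition 7, and Lemma 9. The third needs more work, because the sampled flows fit together at the transfer arcs only in expectation.

### 4.4 Restoring Flow Conservation

For a weighted digraph $H$, let $\mathrm{net}_H(S):=H(\delta^+(S))-H(\delta^-(S))$. The loss in the next lemma depends only on how much a single summand can place at each node. It does not grow with the total weight of $H$.

**Lemma 11.** *Let $H_1,\dots,H_I$ be independent random loopless digraphs on $W$ with nonnegative weights, where $I$ is polynomially bounded in $n$. Suppose that the arcs of each $H_j$ at $z$ always have total weight at most $\mu_z$, where $\mu_z>0$. Let $H:=\sum_jH_j$. With probability at least $3/4$, all $S\subseteq W$ satisfy*

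$$2H(\delta^+(S))\ge\mathbb E\,\mathrm{net}_H(S)-O(\log^4n)\,\mu(W).$$

*Proof.* Let $U$ be the undirected graph with weights $U_{yz}:=\mathbb E(H_{yz}+H_{zy})$. We bound $H(\delta(S))$ and $\mathrm{net}_H(S)$ separately.

*Undirected cuts.* We use the matrix Chernoff bound [15, Theorem 1.1]. It states that if independent positive semidefinite $\nu\times\nu$ matrices have norm at most $1/\theta$ and their expectations sum to the identity, then their sum has an eigenvalue below $1/2$ with probability at most $\nu\exp(-\theta/8)$.

The undirected Laplacian of each $H_j$ is at most $2\operatorname{diag}(\mu)$ in the semidefinite order. Take these Laplacians together with $\theta$ deterministic copies of $2\operatorname{diag}(\mu)$. Multiply them on both sides by the inverse square root of their expected sum, apply the bound, and evaluate the resulting matrix inequality at incidence vectors. Except with negligible probability, this gives

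$$H(\delta(S))\ge\tfrac12U(\delta(S))-\theta\mu(W)\qquad\forall S\subseteq W. \tag{7}$$

*Expander decomposition.* Let $\zeta:=1/(6\log_2(3|W|))$. For an undirected graph on $W$ of total weight $\Omega>0$, put $\pi(z):=\deg(z)+\Omega/|W|$, so that $\pi(W)=3\Omega$. Start with the single part $W$. Split a part $X$ whenever some $Y\subset X$ with $0<\pi(Y)\le\pi(X)/2$ is joined to $X\setminus Y$ by weight less than $\zeta\pi(Y)$.

A node lies in the smaller side $Y$ at most $\log_2(3|W|)$ times. Hence the cut edges have total weight at most $\Omega/2$. Call the subgraph induced by a final part $X$ a *cluster*, and denote its weights and degrees by $U_X$ and $\deg_X$. Then

$$U_X(\delta(S))\ge\zeta\min\{\deg_X(X\cap S),\ \deg_X(X\setminus S)\}\qquad\forall S\subseteq W. \tag{8}$$

Apply this procedure to $U$, then to the cut edges, and so on. The total weight of $U$ is at most $I\mu(W)$. After $O(\log n)$ rounds, the leftover edges therefore have weight at most $\mu(W)$. The clusters are edge-disjoint, and each node lies in $O(\log n)$ of them.

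*Imbalances.* For a cluster $X$ and $z\in X$, let $\xi_X(z)$ be the net outflow of $z$ in $H$ along the edges of the cluster, minus its expectation. This is a sum of independent centered terms of absolute value at most $2\mu_z$. Their total variance is at most $\mu_z\deg_X(z)$. By Bernstein's inequality, except with negligible probability, all $X$ and $z$ satisfy

$$|\xi_X(z)|\le\sqrt{2\theta\mu_z\deg_X(z)}+2\theta\mu_z\le\tfrac\zeta2\deg_X(z)+3\theta\mu_z/\zeta .$$

Since $\xi_X(X\cap S)=-\xi_X(X\setminus S)$, we may sum over the side of smaller degree. With (8), this gives

$$|\xi_X(X\cap S)|\le\tfrac12U_X(\delta(S))+3\theta\mu(X)/\zeta .$$

By Markov's inequality, the leftover edges have $H$-weight at most $5\mu(W)$ with probability at least $4/5$. Summing over the clusters, we obtain

$$\mathrm{net}_H(S)\ge\mathbb E\,\mathrm{net}_H(S)-\tfrac12U(\delta(S))-O(\log^4n)\,\mu(W).$$

Adding (7) proves the lemma, because $2H(\delta^+(S))=H(\delta(S))+\mathrm{net}_H(S)$. ∎

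*Proof of Proposition 10.* It remains to prove the flow bound. Let $\psi_j$ be the load of the flow from Lemma 9 in trial $j$, with $\psi_j=0$ for an idle trial. These loads are independent, and there are polynomially many of them. Their expected sum is admissible by Lemma 9a. Lemma 9b, truncation, and the Chernoff bound show that, except with negligible probability,

$$\psi_j\le\kappa c\ \text{ for all }j,\qquad\sum_j\psi_j\le\theta\kappa c\ \text{ on ordinary arcs}. \tag{9}$$

Decompose the flow of trial $j$ into $p$-$q$ paths and cycles. For each path $p,y,\dots,z,q$ with $y\ne z$, put an arc $(y,z)$ of the same weight into a digraph $H_j$. The net outflow of $z$ in $H_j$ is the load on $(p,z)$ minus the load on $(z,q)$, where missing arcs count as zero. Let $H:=\sum_jH_j$. By admissibility, $\mathbb E\,\mathrm{net}_H(S)\ge1/2$ for every $s$-$t$ cut $S$.

If $\psi_j\le\kappa c$ fails, replace $H_j$ by the empty graph. Each $H_j$ has total weight at most $1$, so this changes the expectations by $o(1)$, uniformly in $S$. Now Lemma 11 applies with $\mu_z=2\kappa h_z$. By (2), its loss term is $O(\kappa\log^4n/B)=o(1)$. Thus, with probability at least $1/2$, (9) holds and $H(\delta^+(S))\ge1/5$ for all $s$-$t$ cuts $S$.

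Consider such a cut that is not crossed by a link of $F$. Every path represented by an arc of $H$ leaving $S$ uses an ordinary arc leaving $S$. By (9), the capacity of $S$ in $N$ is therefore at least $1/(5\theta\kappa)$. The max-flow min-cut theorem completes the proof. ∎

### 4.5 Proof of Theorem 1

Start with $F_0=\emptyset$, and perform $\lceil10\theta\kappa\ln(nD)\rceil$ rounds. In each round with $\mathrm{def}(F_0)>0$, construct the residual network, run Algorithm 2, and add its output to $F_0$. If $F_0$ is still infeasible at the end, replace it by a spanning tree. Finally, convert $F_0$ into an IAC as in Sect. 1.2. The running time is polynomial in the input length for fixed $\varepsilon$.

By Lemma 3 and Proposition 10, each round multiplies the expected value of $\mathrm{def}(F_0)$ by at most $1-1/(10\theta\kappa)$. After the last round, this expectation is at most $1/n$. Since $\mathrm{def}(F_0)$ is a nonnegative integer, the spanning tree is needed with probability at most $1/n$. It therefore adds at most $1$ to the expected size.

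In every round, $k\le\mathrm{opt}$. The expected size of the IAC is thus at most

$$O\big(B\rho\cdot\theta\kappa\log^{L+1}n\cdot\log(nD)\big)\cdot\mathrm{opt}.$$

We have $B\rho=O(n^{1/3+5\varepsilon/6})$ and $\log(nD)=O(\log n\cdot\log2D)$, and every fixed power of $\log n$ is $O(n^{\varepsilon/6})$. This gives the claimed bound. ∎

## 5 Outlook

For polynomially bounded integral data, and already for assignment problems, the best factor for MIAC now lies between $2^{\log^{1-\varepsilon}n}$ and $O(n^{1/3+\varepsilon})$. The lower bound is conditional and the upper bound is randomized. Closing the remaining gap is open.

The factor $\log 2D$ enters only through the number of augmentation rounds, and we do not know whether it can be removed while keeping the exponent $1/3$. It would also be interesting to allow arbitrary costs for dropping bounds. Our analysis opens the exceptional arcs from Lemma 4 at unit cost, so this extension needs a further idea.
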